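\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\med}{\mathsf{med}}
\newcommand{\List}{\mathsf{List}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Quantile-Guided Phase Retrieval with Outliers\\ for Arbitrary I.I.D.\ Measurement Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a real signal of dimension $n$ from phaseless measurements, a constant fraction of which are corrupted by an adversary. Zhang, Chi and Liang showed that $O(n\log n)$ Gaussian measurements allow every signal to be recovered at a linear rate. We obtain this conclusion, with the same order of measurements and in polynomial time, when the entries of the measurement vectors are i.i.d.\ copies of \emph{any} random variable whose modulus is not constant. That condition is also necessary. No moment, symmetry or density is assumed, and the recovery is stable under bounded noise. For distributions without atoms, the tolerated fraction of outliers and the constant in the sample size are absolute. We also show that the logarithmic factor is needed by low-degree methods: for certain stable distributions, they cannot distinguish $o(n\log n)$ corrupted measurements from pure noise.
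\end{abstract}

\section{Introduction}

In phase retrieval, a signal $\bx\in\R^n$ has to be reconstructed from intensities $y_i=|\langle\ba_i,\bx\rangle|^2$, $i=1,\dots,m$, where the vectors $\ba_i$ are known. The problem comes from imaging systems whose detectors record no phase. Since $\pm\bx$ give the same data, the error of an estimate $\bz$ is $\dist(\bz,\bx)=\min\{\|\bz-\bx\|,\|\bz+\bx\|\}$.

Most provable algorithms either lift the problem to a semidefinite program \cite{CSV} or run a gradient method from a spectral initialization \cite{CLS}. Both approaches were developed for Gaussian vectors. Their analyses rest on the concentration of weighted sums of the matrices $\ba_i\ba_i^T$.

\subsection{Outlier-Robust Phase Retrieval without Moments}

Suppose that an adversary, who sees $\bx$ and all the $\ba_i$, replaces $sm$ of the intensities by arbitrary numbers. The main theorem of Zhang, Chi and Liang \cite{ZCL} treats vectors with i.i.d.\ Gaussian entries. If $m\gtrsim n\log n$ and $s$ is a small constant, their median-truncated iterations converge linearly, for all signals at once.

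We ask which distributions can take the place of the Gaussian. Let the entries of the $\ba_i$ be i.i.d.\ copies of a real random variable $\xi$. If $|\xi|$ is constant, then all standard basis vectors produce the same intensities, and recovery is impossible. We prove that this is the only obstruction, even for polynomial-time algorithms. The result covers Cauchy entries, skewed entries with no mean, $0/1$ entries, and tails as heavy as $\PP(|\xi|>t)=1/\log t$.

Heavy tails cause several difficulties. The typical size of $\ba_i^T\bx$ is no longer determined by $\|\bx\|$. The entries cannot be truncated at a common level, because the appropriate level for column $j$ depends on the unknown $x_j$. Finally, one term $x_ja_{ij}$ may exceed all the others by an unbounded factor. The relative signs of the coordinates are then visible only in the low-order digits of the data.

\subsection{Quantile-Guided List Refinement}

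Our algorithm repeats one subroutine. The subroutine receives magnitudes scaled by a sample quantile, and returns a list containing a vector that predicts most of the signed measurements to within $1/3$. A first call determines most of the missing signs. Later calls are applied to the residuals, and each one halves a quantile of the residuals.

The subroutine first reads off a few candidate values for each coordinate from the rows in which that column is large. It then chooses among the candidates by a convex program built from bounded trigonometric statistics. These are useful because $\cos(\omega\ba_i^T\bx)$ can be computed without the sign of $\ba_i^T\bx$. After symmetrization, its correlations with odd functions of two distinct entries have a rank-one structure, whatever the law of $\xi$.

\medskip
\noindent\textbf{\emph{Main Result (informal):}} If $|\xi|$ is not constant, then $O(n\log n)$ measurements suffice to recover every signal in polynomial time and at a linear rate, despite a constant fraction of adversarial outliers. For some $\xi$, low-degree methods fail with $o(n\log n)$ measurements.
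\medskip

The gain is in the class of measurement distributions, and it has a cost. The algorithm uses the law of $\xi$, the exponent in its running time is large, and the outlier fraction is not optimized. For light-tailed entries, the methods discussed next are faster and need only $O(n)$ measurements.

\subsection{Related Work}

For Gaussian vectors, PhaseLift tolerates a constant fraction of outliers with $m=O(n)$ \cite{Hand}, and in fact any fraction below about $0.1185$ \cite{HLX}. Duchi and Ruan \cite{DR} obtain quadratic convergence from $O(n)$ measurements with randomly located outliers. They derive identifiability from a small-ball condition alone, but their algorithmic guarantees also need control of the norm of the measurement matrix. Recent work allows heavy-tailed \emph{noise}, with Gaussian \cite{DB} or sub-Gaussian \cite{LRZ} measurement vectors.

Sub-Gaussian entries are treated in \cite{KL,KS}, and \cite{KS} names heavy-tailed and $0/1$ entries as cases for further study. The closest algorithmic result for heavy tails that we know is due to Huang and Li \cite{HL}. They prove uniform and stable convex recovery from $O(n)$ measurements when the entries have $4+\delta$ moments. Abdalla et al.\ \cite{ADRT} characterize stable phase retrieval for $L^2$ spans of independent variables, which is a question of identifiability. We know of no earlier efficient algorithm that tolerates a constant fraction of outliers for general i.i.d.\ entries of infinite variance.

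Several of our tools are borrowed. Ratios of measurements to large matrix entries were used for sparse recovery in \cite{LZ}, and Fourier reweighting was used for independent component analysis in \cite{GVX}. We use Maurey's sampling argument \cite{Pis}, and we extend uniform bounds to semidefinite relaxations by Gaussian sampling, as in \cite{DL}. Lemma~\ref{lem:small} verifies a version of the small-ball condition of \cite{DR}, by the usual distinction between spread and peaked vectors. The lower bound uses the low-degree framework \cite{KWB}. The idea of spending corruptions to cancel informative statistics appears in \cite{DKS}.

\subsection{Paper Organization and Notations}

Section~\ref{sec:alg} gives the algorithm and the two theorems. Section~\ref{sec:prelim} collects the tools and states the guarantee for the subroutine. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the theorems, and Section~\ref{sec:concl} concludes. Three supporting lemmas are proved in the Appendix.

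For a sequence of $m$ numbers, $\theta_p$ is its $\lceil pm\rceil$th smallest element, and $\med=\theta_{1/2}$. We write $\ba$ for a generic measurement vector and put $\bar\ba=(\ba,1)$. A barred vector such as $\bar\bh=(\bh,\mu)$ includes an intercept, so that $\bar\ba^T\bar\bh=\ba^T\bh+\mu$. A \emph{dyadic} number is a power of $1/2$. We assume $n\ge2$ and set $\sgn(0)=1$. Positive constants $c,C$ may change from line to line.

\section{Algorithms and Performance Guarantees}\label{sec:alg}

We work with the magnitudes $b_i=\sqrt{\max\{y_i,0\}}$ and assume that
\begin{equation}\label{eq:model}
\big|\,b_i-|\ba_i^T\bx|\,\big|\le\epsilon\qquad\text{for all but at most $sm$ indices $i$.}
\end{equation}
With outliers alone, \eqref{eq:model} holds for every $\epsilon>0$. If the intensities also carry dense noise $\boldsymbol w$, it holds with $\epsilon=\sqrt{\|\boldsymbol w\|_\infty}$.

Let $\zeta$ be the difference of two independent copies of $\xi$, with distribution function $F$ and quantile function $F^{-1}$. In place of the squared norm we use
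\[
\Phi(\bh)=\sum_{j=1}^n\rho(h_j),\qquad\text{where}\quad \rho(u)=\E\min\{u^2\zeta^2,1\}.
\]
We count operations on real numbers. The algorithm knows the law of $\xi$: it may evaluate $F$ and $F^{-1}$, invert $\rho$, and compute expectations of explicit bounded functions of two copies of $\zeta$.

\subsection{Refinement Algorithm}

Algorithm~\ref{alg:main} calls the subroutine $\List_{p,\gamma}$ of Section~\ref{sec:list}, which returns polynomially many vectors in $\R^{n+1}$. The constants $p,q,s_0$ are fixed in Section~\ref{sec:mainproof}.

\begin{algorithm}[h]
\caption{Quantile-Guided List Refinement}\label{alg:main}
\textbf{Input}: $\{\ba_i\}_{i=1}^m$, $\bb$, and $\epsilon>0$. Set $\epsilon'=\epsilon/s_0$ and $\nu_0=\max\{\theta_p(\bb),\epsilon'\}$.

\textbf{Initialization}: Start one branch from each $\bar\bz\in\nu_0\List_{p,p}(\bb/\nu_0)$. In that branch, fix the signs $\sigma_i=\sgn(\bar\ba_i^T\bar\bz)$ once and for all, and define
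\[
r_i(\bar\bu)=|\sigma_ib_i-\bar\ba_i^T\bar\bu|,\qquad R(\bar\bu)=\theta_{1-q}(\boldsymbol r(\bar\bu)).
\]
\textbf{Refinement loop}: In each branch, repeat the following at most $T=\lceil\log_2(\nu_0/\epsilon')\rceil$ times. Put $\nu=R(\bar\bz)$ and stop if $\nu\le\epsilon'$. Otherwise replace $\bar\bz$ by a minimizer of $R$ over
\[
\bar\bz+\nu\,\List_{1/2,\,q/2}\big(\boldsymbol r(\bar\bz)/\nu\big).
\]
\textbf{Output}: The vector $\bz$, without its intercept, from the branch with the least final value of $R$. If $\xi$ takes only two values, compare the branches by $\theta_{1-q}(\{|b_i-|\ba_i^T\bz||\})$ instead.
\end{algorithm}

\subsection{List Subroutine}\label{sec:list}

The input of $\List_{p,\gamma}$ is a vector $\bb\in[0,\infty)^m$. It uses a constant $K=C/p^2$ and small constants $\tau,t$ that depend only on $p,\gamma$. We pair the rows, putting $M=\lfloor m/2\rfloor$ and $\tilde\ba_i=\ba_{2i-1}-\ba_{2i}$ for $i\le M$. Write $\tilde a_{ij}=F^{-1}(V_{ij})$, with $V_{ij}$ independent and uniform on $(0,1)$. If $\zeta$ has atoms, this requires random tie-breaking, which is done once and regarded as part of the measurement vectors.

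\medskip
1.\ \textbf{Candidate values.} We build a finite set $Z_j\ni0$ for each column $j$. For every dyadic $\lambda\ge t/(2n)$ for which $u_\lambda=\min\{u\ge0:\rho(u)\ge\lambda\}$ exists, include the grid
\begin{equation}\label{eq:grid}
\{ktu_\lambda:\ k\in\mathbb Z,\ |k|\le t^{-2}\}.
\end{equation}
A \emph{level} is a dyadic $\pi\in[t^3/(2n),1/4]$ with $\ell_\pi:=F^{-1}(1-\pi)>0$. Let $I_{j,\pi}=\{i\le M:V_{ij}>1-\pi\}$, so that $\tilde a_{ij}\ge\ell_\pi$ on this set. A \emph{label vector} is one of the four vectors $d_i=\pm b_{2i-1}\pm b_{2i}$. Given a level and a label vector, the \emph{bin} of $i\in I_{j,\pi}$ is the integer $\lfloor\ell_\pi d_i/\tilde a_{ij}\rfloor$. A bin $k$ is \emph{popular} for $j$ if it receives at least $c_*\pi M$ indices, where $c_*=p^2/704$. For each popular bin, include in $Z_j$ the set
\begin{equation}\label{eq:binset}
\mathcal N_\pi(k)=\{z\in(t/\ell_\pi)\mathbb Z:\ |\ell_\pi z-k|\le7\}.
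\end{equation}

2.\ \textbf{Convex program.} For $\omega\in[0,1]$, let $f_z^\omega(\alpha)=\sin(\omega z\alpha)$. Norms of functions of $\alpha$ are $L^2$ norms under the law of $\zeta$. Thus $e_z(\omega):=\|f_z^\omega\|^2/\rho(z)$ lies in $[0,1]$, and we set $e_0=0$. Enumerate all choices of
\begin{itemize}
\item a set $H$ of at most $K/\tau$ columns, with values $v_j\in Z_j$ for $j\in H$;
\item a function $\hat e=\frac Kr\sum_{k=1}^re_{z_k}$, where $r=\lceil K^2/\tau^2\rceil$ and $z_k\in\bigcup_jZ_j$.
\end{itemize}
Let $L$ be the complement of $H$. The variable is a matrix $X\succeq0$ indexed by the pairs $(j,z)$ with $j\in L$ and $z\in Z_j$. Regard $X$ as the Gram matrix of vectors $g_{jz}$, and define
\begin{align*}
\Theta_j^\omega(\alpha)&=\sum_{z\in Z_j}g_{jz}f_z^\omega(\alpha),\qquad e_X(\omega)=\sum_{j\in L}\E\|\Theta_j^\omega(\zeta)\|^2,\\
D_i(\omega)&=-\cos(\omega b_{2i-1})\cos(\omega b_{2i})\cos(\omega w_i),\qquad w_i=\sum_{j\in H}v_j\tilde a_{ij},\\
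Y_i(X)&=\int_0^1\Big[(2+D_i)\Big\|\sum_{j\in L}\Theta_j^\omega(\tilde a_{ij})\Big\|^2+(2-D_i)\sum_{j\in L}\|\Theta_j^\omega(\tilde a_{ij})\|^2\Big]d\omega .
\end{align*}
Both $e_X$ and $Y_i(X)$ are linear in $X$, and $Y_i(X)\ge0$. Solve
\begin{equation}\label{eq:sdp}
\max_{X\succeq0}\ \frac1M\sum_{i=1}^M\min\{Y_i(X),1/\tau\}\quad\text{subject to}\quad X_{jz,jz}\le1,\quad\|e_X-\hat e\|_{L^2[0,1]}\le\tau .
\end{equation}
An additive error $\tau$ is allowed in the objective and in the last constraint. The program is convex with polynomially bounded coefficients, so this takes polynomial time. Infeasible choices are skipped.

\medskip
3.\ \textbf{Rounding.} Put $P_{jl}^\omega(\alpha,\alpha')=\langle\Theta_j^\omega(\alpha),\Theta_l^\omega(\alpha')\rangle$. For each $l\in L$ and $z'\in Z_l$, form a vector $\bu$ that equals $v_j$ on $H$ and has
\begin{equation}\label{eq:round}
u_j\in\operatorname*{argmin}_{z\in Z_j}\int_0^1\|P_{jl}^\omega-f_z^\omega\otimes f_{z'}^\omega\|^2d\omega\qquad(j\in L).
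\end{equation}
Also form the vector $\bu$ that equals $v_j$ on $H$ and vanishes on $L$. For all these vectors and all $k\le m$, output $\bar\bu=(\bu,\pm b_k-\ba_k^T\bu)$.

\medskip
On every input, the subroutine takes at most $m^{C}$ operations, with $C$ depending only on $p,\gamma$.

\subsection{Performance Guarantees}

\begin{theorem}[\textbf{Recovery for every entry distribution}]\label{thm:main}
Suppose that $|\xi|$ is not almost surely constant. There are constants $s_0,c_0,c_1,c_2,c_3,C>0$, depending only on the law of $\xi$, with the following property. If $m\ge c_0n\log n$, then with probability at least $1-c_1\exp(-c_2m)$, simultaneously for all $\bx\in\R^n$, $\epsilon>0$ and $\bb$ obeying \eqref{eq:model} with $s\le s_0$, Algorithm~\ref{alg:main} returns $\bz$ with
\[
\dist(\bz,\bx)\le\begin{cases}C\epsilon&\text{if the support of $\xi$ has at least three points,}\\ Cn^3\epsilon&\text{if it has two points.}\end{cases}
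\]
It uses $T\le\lceil\log_2(1+\med(\{|\ba_i^T\bx|\})/\epsilon)\rceil$ iterations and at most $(T+1)m^{c_3}$ operations. If $\xi$ has no atoms, then $s_0,c_0,c_1,c_2,c_3$ are absolute constants.
\end{theorem}

With outliers alone, $\epsilon$ is arbitrary, so Theorem~\ref{thm:main} gives exact recovery at a linear rate. With dense noise and three support points, the error is $O(\sqrt{\|\boldsymbol w\|_\infty})$, as for median-RWF in the Gaussian case \cite{ZCL}. Some power of $n$ is unavoidable for two-valued entries. For fair $0/1$ entries, take $\bu=\boldsymbol e_1$ and $\bv=\boldsymbol e_1-\frac2n\boldsymbol 1$. The signals $(\bu\pm\bv)/2$ are at distance $1$, yet most of their magnitudes agree to within $O(n^{-1/2})$.

Lemma~\ref{lem:small} below shows that $O(n)$ measurements always identify the signal. The next theorem indicates that the extra logarithm is nevertheless needed for efficient recovery. By a \emph{test of degree $D$} we mean a polynomial of degree at most $D$ in the signs of the $a_{ij}$, whose coefficients are arbitrary functions of $\bb$ and of all the $|a_{ij}|$.

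\begin{theorem}[\textbf{Low-degree necessity of the logarithm}]\label{thm:lower}
For every $s\in(0,1)$ there is $\alpha\in(1,2)$ such that the following holds when $\E e^{iu\xi}=e^{-|u|^\alpha}$, $\epsilon=\exp(-n^{0.1})$ and $n\le m=o(n\log n)$. Under the null law $Q$, let the $b_i$ be independent copies of $|\xi|$, independent of the $\ba_i$. There is a law $P$ of $(\bx,\{\ba_i\},\bb)$, with the same distribution of the $\ba_i$ and with $\bx$ independent of them, under which \eqref{eq:model} holds with probability $1-o(1)$, and
\[
|\E_Pg-\E_Qg|\le o(1)\sqrt{\mathrm{Var}_Q(g)}
\]
uniformly over all tests $g\in L^2(Q)$ of degree $n^{0.1}$.
\end{theorem}

Recovery would distinguish these laws when $s<1/4$ and $m/n\to\infty$. Under $P$, an estimate with error $C\epsilon$ fits three quarters of the $b_i$ to within $o(1)$ with probability $1-o(1)$. Under $Q$, Lemma~\ref{lem:ulln} shows that with probability $1-o(1)$ no vector does so. Stable laws have no atoms, so we may take $s$ to be the absolute constant $s_0$ of Theorem~\ref{thm:main}, and then the two theorems match in order. Theorem~\ref{thm:lower} is unconditional for low-degree tests. For arbitrary polynomial-time algorithms it is evidence of hardness and not a proof.

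\section{Preliminaries and Proof Roadmap}\label{sec:prelim}

\subsection{Properties of $\Phi$}

The function $\rho$ is even, continuous and nondecreasing on $[0,\infty)$, and $\rho(u+v)\le2\rho(u)+2\rho(v)$. Since $\xi$ is not constant, $\rho(u)\ge c_\xi\min\{u^2,1\}$ for some $c_\xi>0$. The function $\varphi(u)=\E\cos(u\zeta)$ satisfies $1-\varphi(\omega u)\le2\rho(u)$ for $\omega\in[0,1]$.

\begin{lemma}\label{lem:phi}
For all $\bar\bh=(\bh,\mu)$, with an absolute constant $C$,
\[
\text{\rm(a)}\ \ \E\min\{(\tilde\ba^T\bh)^2,1\}\le\Phi(\bh),\qquad\qquad\text{\rm(b)}\ \ \PP(|\bar\ba^T\bar\bh|\le2)\le C\,\Phi(\bh)^{-1/2}.
\]
\end{lemma}
\begin{proof}
For (a), put $X_j=h_j\tilde a_j$. The minimum is at most $(\sum_jX_j\boldsymbol 1_{\{|X_j|\le1\}})^2+\sum_j\boldsymbol 1_{\{|X_j|>1\}}$, whose mean is $\Phi(\bh)$ by symmetry. Part (b) is Esseen's bound on the concentration function of a sum of independent variables \cite{Ess}.
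\end{proof}

\begin{lemma}\label{lem:trig}
The following hold with absolute constants.
\begin{enumerate}
\item[\rm(a)] For any random variable $w$ and $\lambda>0$, the set $\{\omega\in[0,1]:\E\cos^2(\omega w)<\lambda\}$ has measure at most $C\sqrt\lambda$.
\item[\rm(b)] For all real $z,z',z''$, we have $\int_0^1\|f_z^\omega-f_{z'}^\omega\|^2\|f_{z''}^\omega\|^2d\omega\ge c\,\rho(z-z')\rho(z'')$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:trig}. \end{proof}

\subsection{Uniform Bounds and Identifiability}

We use Warren's bound \cite{War,PR}: $r$ polynomials of degree at most two in $d\le r$ real variables realize at most $(Cr/d)^d$ sign patterns in $\{-1,0,1\}^r$.

\begin{lemma}\label{lem:ulln}
Let $\delta^2M\ge1$. Suppose that, on every sample of size $M$, a class of $[0,1]$-valued functions has a $\delta$-net of size at most $e^{\delta^2M}$ in the empirical $L^1$ distance. Then, for an i.i.d.\ sample, all empirical means are within $7\delta$ of their expectations with probability at least $1-e^{-2\delta^2M}$.
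\end{lemma}
\begin{proof}
Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected supremum by $2(\delta+2\delta)$. The bounded differences inequality completes the proof.
\end{proof}

In particular, $m\ge C_\delta n$ samples estimate the probabilities of all Boolean combinations of four half-spaces to within $\delta$, except with probability $e^{-c_\delta m}$. We call this the \emph{half-space bound}.

\begin{lemma}\label{lem:small}
Suppose that $|\xi|$ is not constant. There are $q\in(0,1/10]$ and $\kappa>0$, depending only on its law, such that for all $\bar\bu,\bar\bv$:
\begin{enumerate}
\item[\rm(a)] $\PP(|\bar\ba^T\bar\bu|\ge\kappa\|\bu\|)\ge4q$;
\item[\rm(b)] $\PP(|\bar\ba^T\bar\bu|\ge\kappa\|\bu\|,\ |\bar\ba^T\bar\bv|\ge\kappa\|\bv\|)\ge4q$, if the support of $\xi$ has at least three points;
\item[\rm(c)] $\PP(|\ba^T\bu|\ge\kappa n^{-5/2}\|\bu\|,\ |\ba^T\bv|\ge\kappa n^{-5/2}\|\bv\|)\ge4q$, if it has two points.
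\end{enumerate}
If $\xi$ has no atoms, one can take $q=1/10$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:small}. \end{proof}

\subsection{Guarantee for the List Subroutine}

The subroutine is analyzed under the hypothesis
\begin{equation}\label{eq:H}
\theta_p(\bb)\le1,\qquad\big|\,b_i-|\bar\ba_i^T\bar\bh|\,\big|\le s_*\ \text{ for all but at most $s_*m$ indices.}
\end{equation}
Below, \emph{with high probability} means with probability at least $1-Ce^{-cm}$ whenever $m\ge Cn\log n$. Here $c,C$ depend on the fixed parameters but not on the law of $\xi$. The events concern only the measurement vectors.

\begin{proposition}\label{prop:list}
For $p,\gamma\in(0,1/2]$, one can choose $K,\tau,t$ and $s_*=s_*(p,\gamma)>0$ so that the following holds with high probability. For all $\bar\bh$ and $\bb$ obeying \eqref{eq:H}, some $\bar\bu\in\List_{p,\gamma}(\bb)$ satisfies $|\bar\ba_i^T(\bar\bu-\bar\bh)|\le1/3$ for all but at most $\gamma m$ indices.
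\end{proposition}

Section~\ref{sec:mainproof} derives Theorem~\ref{thm:main} from this proposition. Section~\ref{sec:cand} shows that the candidate sets contain a good approximation of $\bh$ and are described by only $O(n)$ real numbers. Section~\ref{sec:select} shows that the convex program finds such an approximation, and Section~\ref{sec:listproof} combines the two steps.

\section{Proofs for the Recovery Guarantee}\label{sec:upper}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Take $q$ from Lemma~\ref{lem:small}, and set
\[
s_1=\min\{s_*(1/2,q/2),\,q/2\},\qquad p=s_1/3,\qquad s_0=\min\{s_*(p,p),\,p\}.
\]
We work on the events of Proposition~\ref{prop:list} for the two pairs of parameters, and on the half-space bound with error $q$. All constants so far depend only on $q$, which gives the claim about laws without atoms. Write $\bar\bx=(\bx,0)$. Since $p+s_0\le1/2$, we have $\theta_p(\bb)\le\med(\{|\ba_i^T\bx|\})+\epsilon$. This gives the bounds on $T$ and on the running time.

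\emph{Initialization.} The pair $(\bar\bx/\nu_0,\bb/\nu_0)$ obeys \eqref{eq:H}, because $\epsilon/\nu_0\le s_0$. Hence some branch, which we call good, starts with
\begin{equation}\label{eq:start}
|\bar\ba_i^T(\bar\bz-\bar\bx)|\le\nu_0/3\qquad\text{for all but $pm$ indices.}
\end{equation}
At this point $r_i(\bar\bz)=|b_i-|\bar\ba_i^T\bar\bz||\le\nu_0/3+\epsilon$ for all but $2pm$ indices, so $R(\bar\bz)\le\nu_0$. If $\nu_0=\epsilon'$, the branch stops here.

Otherwise $\nu_0=\theta_p(\bb)$, and fewer than $pm$ indices have $b_i<\nu_0$. Any other index that obeys \eqref{eq:model} and \eqref{eq:start} has $|\ba_i^T\bx|\ge\nu_0-\epsilon>\nu_0/3$, so $\sigma_i=\sgn(\ba_i^T\bx)$. Therefore
\begin{equation}\label{eq:signs}
|\sigma_ib_i-\ba_i^T\bx|\le\epsilon\qquad\text{for all but $3pm=s_1m$ indices.}
\end{equation}

\emph{Refinement.} Suppose that $\nu=R(\bar\bz)>\epsilon'$ in the good branch. By \eqref{eq:signs}, the pair $((\bar\bx-\bar\bz)/\nu,\boldsymbol r(\bar\bz)/\nu)$ obeys \eqref{eq:H} with quantile $1/2$ and tolerance $s_1$. So some candidate $\bar\bz'$ has $|\bar\ba_i^T(\bar\bz'-\bar\bx)|\le\nu/3$ for all but $qm/2$ indices. Since $q/2+s_1\le q$, it satisfies
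\[
R(\bar\bz')\le\nu/3+\epsilon\le\nu/2.
\]
The good branch thus ends with $R\le\epsilon'$.

\emph{Output.} Assume first that the support has at least three points. The selected branch has $R\le\epsilon'$ for its own signs. For all but $2qm$ indices, it follows that
\[
\min\{|\bar\ba_i^T(\bar\bz-\bar\bx)|,|\bar\ba_i^T(\bar\bz+\bar\bx)|\}=\big||\bar\ba_i^T\bar\bz|-|\ba_i^T\bx|\big|\le2\epsilon'.
\]
By Lemma~\ref{lem:small}(b) and the half-space bound, the left side is at least $\kappa\,\dist(\bz,\bx)$ for at least $3qm$ indices. Hence $\dist(\bz,\bx)\le2\epsilon'/\kappa$.

Now let $\xi$ take two values. By \eqref{eq:start} if $\nu_0=\epsilon'$, and by \eqref{eq:signs} otherwise, the good branch ends with $|\bar\ba_i^T(\bar\bz-\bar\bx)|\le2\epsilon'$ for all but $2qm$ indices. Lemma~\ref{lem:small}(a) gives $\|\bz-\bx\|\le2\epsilon'/\kappa$ for that branch. As $\xi$ is bounded, its score $\theta_{1-q}(\{|b_i-|\ba_i^T\bz||\})$ is at most $C\sqrt n\,\epsilon$. The selected branch scores no worse. The preceding argument, with Lemma~\ref{lem:small}(c), then gives $\dist(\bz,\bx)\le Cn^3\epsilon$. \qed

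\subsection{Analysis of the Candidate Sets}\label{sec:cand}

\begin{proposition}\label{prop:cand}
Fix $p\le1/2$ and $\tau\le1/4$, and let $K=C/p^2$ with a large absolute $C$. If $t$, and then $s_*$, are small enough, the following hold with high probability for all $\bar\bh,\bb$ obeying \eqref{eq:H}.
\begin{enumerate}
\item[\rm(a)] There are sets $Z_0,Z_1',\dots,Z_n'$ with $Z_j\subseteq Z_0\cup Z_j'$, $|Z_0|\le C'\log n$ and $\sum_j|Z_j'|\le C'n$. Here $C'$ depends only on $p,t$.
\item[\rm(b)] Some $\bv\in\prod_jZ_j$ satisfies $\Phi(\bv-\bh)\le\tau^2$ and $\Phi(\bv)\le K$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix an integer $B>20/c_*$. For each level $\pi$, cut $(1-\pi,1)$ into $B$ equal intervals. Consider a set $S$ of pairs $i\le M$, and for each column a set $W_j$ that is empty, or one of these intervals, or all of $(1-\pi,1)$. The count $\mathsf N=\#\{(i,j):i\in S,\ V_{ij}\in W_j\}$ is a sum of independent indicators, so $\E e^{\mathsf N}\le e^{2\E\mathsf N}$. There are at most $2^M(B+2)^n$ choices for each of the $O(\log n)$ levels. By Markov's inequality and a union bound, with probability at least $1-e^{-M}$ all choices satisfy
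\begin{equation}\label{eq:count}
\mathsf N\le2|S|\sum_j|W_j|+2M .
\end{equation}

Fix a level and a label vector. Sort the pairs by $d_i$, and cut them into $B$ consecutive nonempty blocks of size at most $2M/B$. The blocks and the intervals divide each $I_{j,\pi}$ into $B^2$ cells. Call $j$ \emph{crowded} if one of its cells has more than $5\pi M/B^2$ elements.

If $J$ is the set of columns crowded in a given block, then \eqref{eq:count} gives $5\pi M|J|/B^2\le4\pi M|J|/B^2+2M$. Summing over the blocks, at most $2B^3/\pi$ columns are crowded. By \eqref{eq:count} again, their sets $I_{j,\pi}$ have total size at most $6B^3M$. So they have at most $6B^3/(c_*\pi)$ popular bins altogether. Put the corresponding sets \eqref{eq:binset} into the $Z_j'$. Since $\sum_\pi1/\pi\le4n/t^3$, the total size is $O(n)$.

The popular bins of the other columns come from a small common pool. Let $d^{(1)}\le\dots\le d^{(B)}$ be the minima of the blocks. Let $0<\alpha^{(1)}\le\dots\le\alpha^{(B)}$ be the values of $F^{-1}$ at the left endpoints of the intervals. We claim that a popular bin $k$ of an uncrowded column is one of the $B^2$ integers $\lfloor\ell_\pi d^{(r)}/\alpha^{(r')}\rfloor$.

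Suppose not. For $r,r'<B$, the points $(\tilde a_{ij},d_i)$ of a cell lie in the rectangle $[\alpha^{(r')},\alpha^{(r'+1)}]\times[d^{(r)},d^{(r+1)}]$, on which $d/\alpha$ is extremal at corners. If the cell meets bin $k$, then one corner has bin less than $k$ and another has bin greater than $k$. So $\ell_\pi d-k\alpha$ takes both signs at the corners. This function is monotone in each variable. Along each diagonal chain of rectangles in its direction of increase, it therefore changes sign in at most one rectangle. There are at most $2B$ chains, and at most $2B$ cells have $r=B$ or $r'=B$. Thus bin $k$ receives at most $4B\cdot5\pi M/B^2<c_*\pi M$ indices, a contradiction.

Let $Z_0$ consist of $0$, the grids \eqref{eq:grid}, and the sets \eqref{eq:binset} for the pooled bins at all levels and label vectors. It has $O(\log n)$ elements.

\medskip
(b) For $s_*\le p/4$, hypothesis \eqref{eq:H} and the half-space bound give $\PP(|\bar\ba^T\bar\bh|\le2)\ge p/2$. Lemma~\ref{lem:phi}(b) yields $\Phi(\bh)\le K_0:=C/p^2$. Conditioning on $a_j$ shows that $\sum_{l\ne j}h_la_l$ has mass at least $p/2$ in some interval of length $4$. Hence
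\begin{equation}\label{eq:rest}
\PP\Big(\Big|\sum_{l\ne j}h_l\tilde a_l\Big|\le4\Big)\ge p^2/4\qquad\text{for every $j$.}
\end{equation}
Take $t\le p^2/8$, and put $\beta_j=\PP(|h_j\zeta|>1)\le\rho(h_j)$. We use the elementary inequality
\begin{equation}\label{eq:shrink}
\rho(tu)\le t^2\rho(u)+\PP(|u\zeta|>1).
\end{equation}

$\bullet$ \textbf{Case 1}: $\rho(h_j)\le t/n$. Set $v_j=0$. These columns contribute at most $t$ to $\Phi(\bv-\bh)$.

$\bullet$ \textbf{Case 2}: $\rho(h_j)>t/n$ and $\beta_j\le t\rho(h_j)$. By \eqref{eq:shrink}, $\rho(th_j)\le2t\rho(h_j)$. The dyadic $\lambda\in(\rho(h_j)/2,\rho(h_j)]$ therefore has $t|h_j|\le u_\lambda\le|h_j|$. The grid \eqref{eq:grid} contains a point $v_j$ within $t|h_j|$ of $h_j$, and $\rho(v_j-h_j)\le2t\rho(h_j)$.

$\bullet$ \textbf{Case 3}: $\rho(h_j)>t/n$ and $\beta_j>t\rho(h_j)$. Let $\pi_j$ be the dyadic number in $(t\beta_j/2,t\beta_j]$, and write $\ell=\ell_{\pi_j}$. Since $\PP(\zeta>1/|h_j|)=\beta_j/2>\pi_j$, we have $\ell>1/|h_j|$, and $\pi_j$ is a level. Also $\PP(|\zeta|>\ell)\le2\pi_j$. Define the event
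\[
E_j=\Big\{V_j>1-\pi_j,\ \Big|\sum_{l\ne j}h_l\tilde a_l\Big|\le4\Big\}.
\]
Call a pair \emph{clean} if both of its measurements obey the second inequality in \eqref{eq:H}. At most $3s_*M$ pairs are not clean. If $E_j$ occurs for a clean pair $i$, one of the four labels has $|d_i-h_j\tilde a_{ij}|\le5$. Its bin is then one of eleven integers, all within $6$ of $\ell h_j$.

Say that $j$ \emph{succeeds} if $E_j$ occurs for at least $44c_*\pi_jM=p^2\pi_jM/16$ clean pairs. In that case one of those bins is popular, so $Z_j$ contains a point $v_j$ within $t/\ell$ of $h_j$. By \eqref{eq:shrink},
\[
\rho(v_j-h_j)\le t^2\rho(1/\ell)+2\pi_j\le3t\rho(h_j).
\]
If $j$ fails, set $v_j=0$, at a cost $\rho(h_j)\le2\pi_j/t^2$.

We claim that the failing columns have $\sum_j\pi_j\le t^3$. Otherwise, since each $\pi_j\le t$, some set $J$ of failing columns has $\lambda:=\sum_{j\in J}\pi_j\in[t^3,2t]$. By \eqref{eq:rest}, $\PP(E_j)\ge p^2\pi_j/4$, while $\PP(E_j\cap E_l)\le\pi_j\pi_l$ for $j\ne l$. Thus
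\[
\PP\Big(\bigcup_{j\in J}E_j\Big)\ge p^2\lambda/4-\lambda^2/2\ge p^2\lambda/8 .
\]
Membership in this union is decided by the signs of $3n$ affine functions of $(\bh,\pi_1,\dots,\pi_n)$, where we put $\pi_j=0$ outside $J$. On $M$ pairs there are at most $(CM)^{2n}$ patterns. By Lemma~\ref{lem:ulln}, with high probability every such union has empirical frequency within $s_*$ of its probability. But our union has frequency at most $p^2\lambda/16+3s_*$, since all columns in $J$ fail. This is impossible when $4s_*<p^2t^3/16$, which proves the claim.

Altogether $\Phi(\bv-\bh)\le3t+3tK_0$, which is at most $\tau^2$ for small $t$. Finally, $\Phi(\bv)\le2K_0+2\le K$.
\end{proof}

\subsection{Analysis of the Convex Program}\label{sec:select}

Let $D_i^\circ$ and $Y_i^\circ(X)$ be defined like $D_i$ and $Y_i(X)$, with each $b_k$ replaced by $|\bar\ba_k^T\bar\bh|$. We drop the index $i$ when they are evaluated on a fresh pair $\ba,\ba'$, with all other quantities held fixed.

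\begin{lemma}\label{lem:obj}
Fix $\tau$ and $C'$. With high probability,
\[
\Big|\frac1M\sum_{i=1}^M\min\{Y_i^\circ(X),1/\tau\}-\E\min\{Y^\circ(X),1/\tau\}\Big|\le\tau
\]
simultaneously for all $\bar\bh$, all $H$ and $(v_j)_{j\in H}$, all sets $Z_j$ of the form in Proposition~\ref{prop:cand}(a), and all $X\succeq0$ with diagonal entries at most $1$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:obj}. \end{proof}

\begin{proposition}\label{prop:select}
Fix $p\le1/2$ and $\gamma_1\in(0,1)$. Let $\tau$ be small enough, and choose $t$ and $s_*\le\tau^2$ as in Proposition~\ref{prop:cand}. With high probability, whenever \eqref{eq:H} holds, the rounding step forms a vector $\bu$ with $\Phi(\bu-\bv)\le\gamma_1$, where $\bv$ is given by Proposition~\ref{prop:cand}(b).
\end{proposition}

\begin{proof}
Constants in this proof depend only on $K$. Integrals are over $\omega\in[0,1]$, and we often omit $\omega$.

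\emph{Step 1: the correct choice.} Take $H=\{j:\rho(v_j)>\tau\}$, with the values of $\bv$ on it. Put $e=\sum_{j\in L}\|f_{v_j}\|^2\le K$. Draw $z_1,\dots,z_r$ independently, choosing $v_j$ with probability $\rho(v_j)/K$ for $j\in L$, and $0$ otherwise. At each $\omega$, the resulting $\hat e$ has mean $e$ and variance at most $K^2/r\le\tau^2$. So one of the enumerated functions has $\|\hat e-e\|_{L^2}\le\tau$, and we fix it.

Let $X^*$ be the Gram matrix of the scalars $g_{jz}=\boldsymbol 1_{\{z=v_j\}}$. It has $\Theta_j=f_{v_j}$ and $e_{X^*}=e$, so it is feasible. The computed solution $X$ satisfies
\begin{equation}\label{eq:eX}
\|e_X-e\|_{L^2}\le3\tau .
\end{equation}

\emph{Step 2: the expected objective.} Consider any $X$ obeying \eqref{eq:eX}. The vectors $\Theta_j(\tilde a_j)$ are independent and symmetric. Put $U=\sum_{j\ne l}\langle\Theta_j(\tilde a_j),\Theta_l(\tilde a_l)\rangle$. Then $\E U^2\le2e_X^2$ and
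\[
\E Y^\circ(X)=\int\big(4e_X+\E[D^\circ U]\big).
\]
Since the cosine is even,
\[
D^\circ=-\tfrac12\Big[\cos(\omega\tilde\ba^T\bh)+\cos\big(\omega((\ba+\ba')^T\bh+2\mu)\big)\Big]\cos(\omega w).
\]
For $j\in L$, exchanging $a_j$ and $a_j'$ preserves the joint law, the second cosine and $w$, and it reverses the sign of $\Theta_j(\tilde a_j)$. Hence the second cosine contributes nothing to $\E[D^\circ U]$. In the first cosine, replace $\bh$ by $\bv$. By Lemma~\ref{lem:phi}(a), this changes the cosine by at most $2\tau$ in $L^2$, and so changes $\E[D^\circ U]$ by $O(\tau e_X)$.

Put $\Gamma_j=\E[\Theta_j(\zeta)f_{v_j}(\zeta)]$ and $\Gamma=\sum_{j\in L}\Gamma_j$. Write $\cos(\omega\tilde\ba^T\bv)$ as the real part of a product of exponentials. Independence and symmetry give
\[
-\tfrac12\E[\cos(\omega\tilde\ba^T\bv)\cos(\omega w)U]=\tfrac12\E\cos^2(\omega w)\sum_{j\ne l}\langle\Gamma_j,\Gamma_l\rangle\prod_{k\in L\setminus\{j,l\}}\varphi(\omega v_k).
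\]
On $L$ we have $1-2\tau\le\varphi(\omega v_k)\le1$ and $\|f_{v_k}\|^2\le\tau$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\Big(\sum_j\|\Gamma_j\|\Big)^2\le e\,e_X,\qquad\sum_j\|\Gamma_j\|^2\le\tau e_X .
\end{equation}
We may therefore restore the two missing factors, and add the terms $j=l$, at a cost $O(\tau e_X)$. Using \eqref{eq:eX}, we obtain
\begin{equation}\label{eq:pop}
\E Y^\circ(X)=\int\big(4e+\psi\|\Gamma\|^2\big)+O(\tau),\qquad\psi(\omega):=\tfrac12\E\cos^2(\omega w)\prod_{k\in L}\varphi(\omega v_k).
\end{equation}

\emph{Step 3: comparison with $X^*$.} On clean pairs, $|D_i-D_i^\circ|\le2s_*$. Since $2\pm D_i^\circ\ge1$, this gives $|Y_i-Y_i^\circ|\le2s_*Y_i^\circ$. At most $3s_*M$ pairs are not clean. So replacing $Y_i$ by $Y_i^\circ$ changes the objective of \eqref{eq:sdp} by at most $5s_*/\tau\le5\tau$. Lemma~\ref{lem:obj} and the near-optimality of the computed $X$ now give
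\[
\E Y^\circ(X)\ge\E\min\{Y^\circ(X),1/\tau\}\ge\E\min\{Y^\circ(X^*),1/\tau\}-C\tau .
\]
We have $\E(\sum_{j\in L}f_{v_j}(\tilde a_j))^4\le3K^2+K$ and $\E(\sum_{j\in L}f_{v_j}(\tilde a_j)^2)^2\le K^2+K$. Thus $\E Y^\circ(X^*)^2\le C$, and removing the last truncation costs at most $C\tau$. At $X^*$ we have $\Gamma=e$. Hence \eqref{eq:pop} gives $\int\psi\,(e^2-\|\Gamma\|^2)\le C\tau$ for the computed $X$.

Let $\Delta=e\,e_X-\|\Gamma\|^2$, which is nonnegative by \eqref{eq:CS}. By \eqref{eq:eX}, $\int\psi\Delta\le C\tau$ and $\|\Delta\|_{L^2}\le C$. On $L$ we have $\varphi(\omega v_k)\ge1-2\rho(v_k)\ge\exp(-4\rho(v_k))$, so $\psi\ge\frac12\exp(-4K)\,\E\cos^2(\omega w)$. Split $[0,1]$ according to whether $\E\cos^2(\omega w)\ge\lambda$. Lemma~\ref{lem:trig}(a) and Cauchy--Schwarz give $\int\Delta\le C\tau/\lambda+C\lambda^{1/4}$. With $\lambda=\tau^{4/5}$, this is at most $C\tau^{1/5}$.

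\emph{Step 4: rounding.} We have $\sum_{j,l}\|P_{jl}\|^2\le e_X^2$ and $\sum_{j,l}\langle P_{jl},f_{v_j}\otimes f_{v_l}\rangle=\|\Gamma\|^2$. Therefore
\[
\int\sum_{j,l\in L}\|P_{jl}-f_{v_j}\otimes f_{v_l}\|^2\le\int\big((e_X-e)^2+2\Delta\big)\le C\tau^{1/5}.
\]
If $\sum_{l\in L}\rho(v_l)\le\gamma_1$, the vector that vanishes on $L$ suffices. Otherwise, by averaging, some $l\in L$ with $\rho(v_l)>0$ has
\[
\int\sum_{j\in L}\|P_{jl}-f_{v_j}\otimes f_{v_l}\|^2\le C\tau^{1/5}\rho(v_l)/\gamma_1 .
\]
Let $\bu$ be given by \eqref{eq:round} for this $l$ and $z'=v_l$. Since $v_j\in Z_j$, Lemma~\ref{lem:trig}(b) and the triangle inequality yield
\[
c\,\rho(v_l)\,\Phi(\bu-\bv)\le\int\sum_{j\in L}\|f_{u_j}-f_{v_j}\|^2\|f_{v_l}\|^2\le4C\tau^{1/5}\rho(v_l)/\gamma_1 .
\]
For small $\tau$, this gives $\Phi(\bu-\bv)\le\gamma_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:list}}\label{sec:listproof}

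Apply Propositions~\ref{prop:cand} and~\ref{prop:select} with $\gamma_1=\gamma/512$ and $\tau^2\le\gamma_1$. The parameters are chosen in the order $K,\tau,t,s_*$, and none depends on $\xi$. We obtain $\bu$ with $\Phi(\bh-\bu)\le\gamma/128$. Lemma~\ref{lem:phi}(a) gives $\PP(|\tilde\ba^T(\bh-\bu)|>1/8)\le\gamma/2$. Conditioning on $\ba'$, we find a number $\mu'$ with $\PP(|\ba^T(\bh-\bu)-\mu'|>1/8)\le\gamma/2$. By the half-space bound,
\[
|\ba_i^T(\bh-\bu)-\mu'|\le1/8\qquad\text{for all but $\gamma m$ indices.}
\]
Some index $k$ obeys both this inequality and the one in \eqref{eq:H}. For the appropriate sign, the intercept $\pm b_k-\ba_k^T\bu$ is within $1/8+s_*$ of $\mu+\mu'$. The corresponding output has $|\bar\ba_i^T(\bar\bu-\bar\bh)|\le1/4+s_*\le1/3$ for all but $\gamma m$ indices. \qed

\section{Proof of the Lower Bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower}. The signal spreads its mass over order $\log n$ scales, and the outliers remove all dependence between $\bb$ and the moduli $|a_{ij}|$. Constants may depend on $s$ and $\alpha$, and $n$ is large.

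\subsection{The Signal and the Outliers}

Let $\mathcal K$ be the set of integers $k$ with $n^{0.6}\le2^k\le n^{0.9}$, so that $|\mathcal K|\asymp\log n$. Independently for each $j$, let $|x_j|^\alpha=2^{-k}$ with probability $2^k/(n|\mathcal K|)$ for $k\in\mathcal K$, and let $x_j=0$ otherwise. Attach independent uniform signs. The sum $\sum_j|x_j|^\alpha$ has mean $1$ and variance at most $n^{-0.6}$. We condition on the event that it is within $n^{-0.1}$ of $1$, which has probability at least $1/2$. For every set $S$ of at most $n^{0.1}$ columns,
\begin{equation}\label{eq:decay}
\prod_{j\notin S}\E\cos^2(\omega x_j\xi)=\prod_{j\notin S}\frac{1+e^{-|2\omega x_j|^\alpha}}2\le\exp\big(-c\min\{|\omega|^\alpha,n^{0.6}\}\big).
\end{equation}
Indeed, if $|\omega|^\alpha\le n^{0.6}$, then each $|2\omega x_j|^\alpha\le4$, while $\sum_{j\notin S}|x_j|^\alpha\ge1/2$. Larger $|\omega|$ follow by monotonicity.

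Given $\bx$, the rows are generated independently, as follows. Let $Y=\ba^T\bx+\epsilon^2Z$, where $Z$ is independent with characteristic function $(1-|\omega|)_+$. Let $f$ be the density of $\xi$, which is even, continuous and positive. Let $f_a$ be the density of $Y$ given the vector of moduli $|\ba|$, which is also even. Choose $B$ such that $\PP(|\xi|>B)\le s/4$ for all $\alpha\in[1,2]$, and put
\[
w(y)=(1-s/4)\boldsymbol 1_{\{|y|\le B\}}\min\Big\{1,\frac{f(y)}{f_a(y)}\Big\},\qquad\lambda=1-\int wf_a,\qquad h_a=\frac{f-wf_a}{\lambda}.
\]
Then $\lambda\ge s/4$, and $h_a$ is a density with $h_a\le4f/s$. Keep $Y$ with probability $w(Y)$, and otherwise replace it by a fresh draw from $h_a$. Call the result $Y'$, and set $b=|Y'|$. This defines $P$. Given $\bx$ and $|\ba|$, the variable $Y'$ has density exactly $f$.

Given $\bx$, a replacement occurs with probability $\E\lambda\le s/2+(2B\,\E\|f-f_a\|_{L^2(\R)}^2)^{1/2}$. The Fourier transform of $f_a$ is $(1-\epsilon^2|\omega|)_+\prod_j\cos(\omega x_ja_j)$. By Plancherel's identity, \eqref{eq:decay} and dominated convergence,
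\[
2\pi\,\E\|f-f_a\|_{L^2(\R)}^2\longrightarrow\int_\R\big(e^{-2^{\alpha-1}|\omega|^\alpha}-e^{-2|\omega|^\alpha}\big)d\omega
\]
uniformly over the possible $\bx$. Here the frequencies with $|\omega|^\alpha>n^{0.6}$ are negligible, since $\epsilon^{-2}e^{-cn^{0.6}}\to0$. The limit tends to $0$ as $\alpha\to2$. Fix $\alpha<2$ such that $\E\lambda\le3s/4$ for large $n$. Since $\PP(|\epsilon^2Z|>\epsilon)\to0$, condition \eqref{eq:model} holds with probability $1-o(1)$.

\subsection{Bounding the Low-Degree Tests}

For a set $S$ of columns, let $\chi_S=\prod_{j\in S}\sgn(a_j)$ and $c_S^{\bx}=\E_P[\chi_S\mid\bx,|\ba|,b]$. For every $\bx$, the moduli and $\bb$ have the same joint law under $P$ as under $Q$. Under $Q$, the signs are uniform and independent of them. Expanding $g$ in the signs and applying Cauchy--Schwarz gives $|\E_Pg-\E_Qg|^2\le\Xi\cdot\mathrm{Var}_Q(g)$, where
\begin{equation}\label{eq:Xi}
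\Xi=\E_{\bx,\bx'}\sum_{\substack{S_1,\dots,S_m\\0<\sum_i|S_i|\le n^{0.1}}}\ \prod_{i=1}^m\E_Q\big[c_{S_i}^{\bx}c_{S_i}^{\bx'}\big]
\end{equation}
and $\bx'$ is an independent copy of $\bx$. It remains to show that $\Xi=o(1)$.

\emph{One row.} Given $\bx$ and $|\ba|$, let $F_S$ be the density of the signed measure $\E[\chi_S\boldsymbol 1_{\{Y\in\cdot\}}]$. Its Fourier transform is
\[
(1-\epsilon^2|\omega|)_+\prod_{j\in S}i\sin(\omega x_j|a_j|)\prod_{j\notin S}\cos(\omega x_j|a_j|).
\]
For $S\ne\emptyset$ we have $\int F_S=0$, so the corresponding density for $Y'$ is $wF_S-h_a\int wF_S$. The coefficient $c_S^{\bx}$ is the even part of this function, divided by $f$ and evaluated at $b$. Consequently:
\begin{itemize}
\item $c_S^{\bx}=0$ when $|S|$ is odd, because $F_S$ is then odd;
\item $c_S^{\bx}$ depends on the signs of $\bx$ only through the factor $\prod_{j\in S}\sgn(x_j)$;
\item $|c_S^{\bx}|\le C\|F_S\|_\infty$, because $f$ is bounded below on $[-B,B]$ and $h_a\le4f/s$.
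\end{itemize}
Put $r_j=\E[\min\{|x_j\xi|,1\}\min\{|x_j'\xi|,1\}]$. Bound each $\|F_S\|_\infty$ by the $L^1$ norm of its Fourier transform, and take the expectation column by column. For $j\in S$, use $|\sin(\omega u)|\le(1+|\omega|)\min\{|u|,1\}$. For $j\notin S$, use Cauchy--Schwarz and \eqref{eq:decay}. For $1\le d=|S|\le n^{0.1}$, this gives
\begin{equation}\label{eq:coef}
\big|\E_Q[c_S^{\bx}c_S^{\bx'}]\big|\le C\Big(\int_{|\omega|\le\epsilon^{-2}}(1+|\omega|)^de^{-c\min\{|\omega|^\alpha,n^{0.6}\}}d\omega\Big)^2\prod_{j\in S}r_j\le(Cd)^{2d}\prod_{j\in S}r_j .
\end{equation}
The last step uses $\alpha\ge1$ and $(2\epsilon^{-2})^{d+1}e^{-cn^{0.6}}\le1$.

\emph{All rows.} Let $\sigma_j$ be the product of the uniform signs attached to $x_j$ and $x_j'$, and put $W=\sum_jr_j\sigma_j$. Every monomial in the $\sigma_j$ has expectation $0$ or $1$. So \eqref{eq:Xi} can only increase if the coefficients of these monomials are replaced by upper bounds on their moduli. As a formal polynomial, $\sum_{|S|=d}\prod_{j\in S}r_j\sigma_j$ is dominated coefficientwise by $W^d/d!$. Hence \eqref{eq:coef} gives
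\[
\Xi\le\sum_{1\le k\le n^{0.1}}A_k\,\E W^{2k},
\]
where $A_k$ is the coefficient of $z^k$ in $\big(1+\sum_{1\le l\le n^{0.1}}(Cl)^{2l}z^l\big)^m$. Take $z=k/m\le n^{-0.9}$. For $l\ge2$ we have $(Cl)^{2l}z^{l-1}\le(C^4n^{-0.5})^{l-1}$, so the inner sum is $O(z)$. Therefore $A_k\le z^{-k}e^{Cmz}\le(Cm/k)^k$.

To bound the moments of $W$, remove the conditioning on $\bx$ and $\bx'$, which costs a factor of at most $4$. Since $\PP(|\xi|>u)\le Cu^{-\alpha}$ and $1<\alpha<2$, we have
\[
\E[\min\{u|\xi|,1\}\min\{u'|\xi|,1\}]\le u'\,\E\min\{u\xi^2,|\xi|\}\le Cu'u^{\alpha-1}\qquad(0<u'\le u\le1).
\]
It follows that $r_j\le Cn^{-0.6}$ and
\[
\E W^2=n\,\E r_1^2\le\frac{C}{n|\mathcal K|^2}\sum_{k,k'\in\mathcal K}2^{-|k-k'|(2-\alpha)/\alpha}\le\frac{C}{n\log n}.
\]
For $k\le n^{0.1}$, the moment form of Bernstein's inequality gives
\[
(\E W^{2k})^{1/(2k)}\le C\sqrt{k/(n\log n)}+Ckn^{-0.6}\le C\sqrt{k/(n\log n)}.
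\]
Thus $\Xi\le4\sum_{k\ge1}\big(Cm/(n\log n)\big)^k=o(1)$. \qed

\section{Conclusions}\label{sec:concl}

For real measurement vectors with i.i.d.\ entries, efficient recovery of all signals under a constant fraction of outliers is possible exactly when the entries do not have constant modulus. Order $n\log n$ measurements always suffice, and low-degree methods need that many for some stable laws. It remains open whether nearly linear running time is possible in this generality, and whether a similar characterization holds for complex signals.

\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}

\section{Proof of Lemma~\ref{lem:trig}}\label{app:trig}

For every real $u$ and $\lambda>0$, each of the sets
\[
\{\omega\in[0,1]:|\cos\omega u|<\lambda\},\qquad\{\omega\in[0,1]:|\sin\omega u|<\lambda\min\{|u|,1\}\}
\]
has measure at most $C\lambda$. For $|u|\le1$, this follows from $\cos\omega u\ge1/2$ and $|\sin\omega u|\ge\omega|u|/2$. For $|u|>1$, each set is covered by $O(|u|)$ intervals of length $O(\lambda/|u|)$.

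If $\E\cos^2(\omega w)<\lambda$, then $|\cos\omega w|<\sqrt{2\lambda}$ with probability at least $1/2$. Fubini's theorem gives (a).

For (b), use $\sin A-\sin B=2\cos\frac{A+B}2\sin\frac{A-B}2$, and apply the bounds above with a small absolute $\lambda$. For all $\alpha,\alpha'$, on a set of $\omega$ of measure at least $1/2$,
\[
(f_z^\omega(\alpha)-f_{z'}^\omega(\alpha))^2f_{z''}^\omega(\alpha')^2\ge c\min\{(z-z')^2\alpha^2,1\}\min\{(z''\alpha')^2,1\}.
\]
Integrate over $\omega$, and then over independent copies $\alpha,\alpha'$ of $\zeta$. \qed

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

We may assume $\|\bu\|=\|\bv\|=1$. If $\|\bu\|_\infty\le\delta$, then $\Phi(\bu/\delta)\ge c_\xi/\delta^2$, and Lemma~\ref{lem:phi}(b) gives
\begin{equation}\label{eq:spread}
\PP(|\bar\ba^T\bar\bu|\le2\delta)\le C_\xi\delta .
\end{equation}
Choose intervals around two support points of $\xi$, or around three if possible. Let their mutual distances be at least $2r>0$, and their probabilities at least $p_1\in(0,1/2]$. Suppose that $|u_j|>\delta$, and fix all entries except $a_j$. The values of $a_j$ with $|\bar\ba^T\bar\bu|<r\delta$ form an interval of length less than $2r$, which meets at most one of the chosen intervals. Combined with \eqref{eq:spread} for $\delta=1/(2C_\xi)$, this proves (a) with probability at least $p_1$.

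For (b), take $\delta=p_1/(2C_\xi)$. If $\bu$ or $\bv$ has sup norm at most $\delta$, then \eqref{eq:spread} and (a) give probability at least $p_1/2$. Otherwise $|u_j|,|v_l|>\delta$ for some $j,l$, and we fix all the other entries. If $j=l$, then both forms have modulus at least $r\delta$ on one of the three intervals. If $j\ne l$, draw a value of $a_j$ from each interval according to its conditional law, and independently do the same for $a_l$. Each form has modulus below $r\delta$ for at most three of the nine combinations. Some combination is therefore good for both, and averaging gives probability at least $p_1^2$.

If $\xi$ has no atoms, then $\sup_y\PP(|\xi-y|\le\kappa/\delta)\to0$ as $\kappa\to0$. Take $\delta=1/(4C_\xi)$, and use either \eqref{eq:spread} or a coordinate larger than $\delta$. For small $\kappa$, we get $\PP(|\bar\ba^T\bar\bu|<\kappa)\le1/4$ for all $\bar\bu$. So $q=1/10$ is admissible.

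For (c), let $\xi$ take the values $\alpha\ne\pm\beta$. Write $(\ba^T\bu)(\ba^T\bv)=\ba^TQ\ba$ with $Q=(\bu\bv^T+\bv\bu^T)/2$. Since $\|Q\|_F^2\ge1/2$, some entry of $Q$ has modulus at least $1/(2n)$. Let $c'$ be a small constant. If $|Q_{jl}|\ge c'/n^2$ for some $j\ne l$, consider the mixed second difference of $\ba^TQ\ba$ in $(a_j,a_l)$, which equals $2Q_{jl}(\alpha-\beta)^2$. Otherwise some $|Q_{jj}|\ge1/(2n)$, and the first difference in $a_j$ is
\[
(\alpha-\beta)\Big[(\alpha+\beta)Q_{jj}+2\sum_{l\ne j}Q_{jl}a_l\Big],
\]
which has modulus at least $c/n$. In either case $|\ba^TQ\ba|\ge c/n^2$ with probability at least $p_1^2$. Both factors are at most $C\sqrt n$ in modulus, so on this event both are at least $cn^{-5/2}$. \qed

\section{Proof of Lemma~\ref{lem:obj}}\label{app:obj}

Padding $X$ with zeros, we may assume that $Z_j$ is the concatenation of the tuples $Z_0$ and $Z_j'$. Then $X$ has order at most $N:=Cn\log n$, and we may assume $N\le M$. Fix a sample, and put $\delta=\tau^2/21$. We construct a $3\delta$-net for the functions $\min\{\tau Y^\circ(X),1\}$.

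Write $Y_i^\circ(X)=\langle X,G_i\rangle$, where $G_i\succeq0$. There are at most $e^{Cn}$ choices of $H$ and of the lengths of the tuples. Given these, the $G_i$ depend on at most $Cn$ real parameters: $\bar\bh$, the values on $H$, and the elements of the tuples.

By the product-to-sum formulas, each entry of $G_i$ is a linear combination of a bounded number of terms $\mathrm{sinc}(y)=\int_0^1\cos(\omega y)\,d\omega$, with coefficients of total modulus at most $4$. Each $y$ is a linear function of the parameters. The function $\mathrm{sinc}$ is $1$-Lipschitz and is bounded in modulus by $1/|y|$. Its value is therefore determined to within $\lambda=\delta/(4N^2)$ by comparing $y$ with $O(\lambda^{-2})$ fixed numbers.

By Warren's bound, these comparisons split the parameters into at most $M^{Cn}$ classes. Within a class, the entries of each $G_i$ vary by at most $\delta/N^2$. Since the entries of $X$ lie in $[-1,1]$, the values $\langle X,G_i\rangle$ vary by at most $\delta$. Fix one representative $(G_i)_{i\le M}$ of each class.

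Given $X$, let $X'=\frac1k\sum_{r=1}^k\boldsymbol g_r\boldsymbol g_r^T$, where $k=\lceil2/\delta^2\rceil$ and the $\boldsymbol g_r\sim\mathcal N(0,X)$ are independent. Because $G_i\succeq0$, the variable $\langle X',G_i\rangle$ has mean $\langle X,G_i\rangle$ and standard deviation at most $\delta\langle X,G_i\rangle$. Moreover, $|\min\{\beta y,1\}-\min\{y,1\}|\le|\beta-1|$ for $\beta,y\ge0$. So some realization of $X'$ satisfies
\[
\frac1M\sum_{i=1}^M\big|\min\{\tau\langle X',G_i\rangle,1\}-\min\{\tau\langle X,G_i\rangle,1\}\big|\le\delta .
\]
The numbers $\tau\langle X',G_i\rangle$ are quadratic polynomials in at most $kN$ variables. By Warren's bound, their positions relative to the multiples of $\delta$ in $[0,1]$ form at most $(CM/(\delta kN))^{kN}$ patterns. One vector for each class and pattern gives a $3\delta$-net, whose size has logarithm at most
\[
Cn\log M+CN\log(eM/N).
\]
This is at most $(3\delta)^2M$ once $M/(n\log n)$ exceeds a large constant. Lemma~\ref{lem:ulln} then bounds the deviation by $21\delta=\tau^2$. Dividing by $\tau$ proves the lemma. \qed

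\end{document}
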